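# DIRECTIONAL OPTIMALITY CONDITIONS FOR MULTIOBJECTIVE PROGRAMS CONSTRAINED BY VARIATIONAL INEQUALITIES OVER NONCONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a multiobjective program constrained by a parameterized variational inequality over a possibly nonconvex set, described by $C^2$ inequalities that satisfy the metric subregularity constraint qualification. For such sets M-stationarity can fail at a solution, even when the constraint gradients are linearly independent and the lower-level solution is unique. We measure the violation of the variational inequality by a global slope and compute the directional derivative of this slope exactly. For Lipschitz objectives we obtain a multiplier rule in every critical direction in which the slope provides an error bound. The rule has additional multipliers for chords to competing lower-level points. It needs no second-order condition and no uniqueness of the lower-level solution or multiplier. For convex sets with a unique multiplier it gives the condition of Meng, Xiao and Ren under directional metric subregularity.

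**Key words:** *parameterized variational inequalities, multiobjective program, nonconvex lower level, global slope, directional optimality conditions*

**Mathematics Subject Classification:** *49J53, 90C26, 90C29, 90C33*

## 1 Introduction

This paper concerns the multiobjective program

$$\text{(MP-PVI)}\qquad \min\ \varphi(x,y)\quad\text{s.t.}\quad y\in\Omega,\quad \langle F(x,y),y-z\rangle\le 0\ \ \forall z\in\Omega .$$

Here $\varphi:R^n\times R^m\to R^l$, the map $F:R^n\times R^m\to R^m$ is $C^1$, and $\Omega=\{y\mid g(y)\in R^q_-\}$ with $g$ of class $C^2$. The set $\Omega$ is not assumed convex. The constraint says that $y$ is a global solution of the *lower-level problem* of minimizing $\langle F(x,y),\cdot\rangle$ over $\Omega$.

Every feasible point solves the generalized equation

$$0\in M(x,y):=F(x,y)+N_\Omega(y),\tag{1.1}$$

and the converse holds when $\Omega$ is convex. Meng, Xiao and Ren [11, Theorem 4.4] derived a directional M-stationarity condition for (MP-PVI). They assume a unique lower-level multiplier, directional subregularity of the lower-level complementarity system, and a directional Mordukhovich criterion for $M$. Sharper results are known for scalar programs constrained by (1.1). Gfrerer [7] introduced linearized M-stationarity, and Gfrerer and Ye [9] made it explicit for nonunique multipliers under 2-nondegeneracy. Second-order conditions are given in [5]. All of these arguments work with (1.1). For nonconvex $\Omega$ this can enlarge the feasible set, and a solution of (MP-PVI) need not solve the enlarged problem.

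Nonconvex lower levels have been studied in bilevel programming. Mirrlees [12] attached multipliers to the other global lower-level solutions. Ye and Zhu [16] combined the lower-level KKT system with a value function constraint and imposed calmness conditions. This combined approach was extended to several objectives in [15] and supplemented with second-order conditions in [10]. Bai and Ye [3] gave a directional value function approach. Bai, Yao, Ye and Zhang [2] recover directional M-stationarity when the stationary point map has a single-valued localization and the solution map is directionally inner semicontinuous.

A further difficulty arises when a unique lower-level solution splits under a perturbation of size $t$. The competing points are then at distance of order $t$, while their values differ by $O(t^2)$. The value function constraint does not detect them at first order. In Example 4.6 this makes both the condition of [11] and M-stationarity of the combined program fail at a global solution.

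We therefore divide the gap by the distance to the competitor:

$$\operatorname{res}(x,y):=\sup_{z\in\Omega\setminus\{y\}}\frac{\max\{0,\langle F(x,y),y-z\rangle\}}{\|y-z\|},\qquad y\in\Omega ,\tag{1.2}$$

with value $0$ if $\Omega=\{y\}$. This is the global slope, in the sense of [1], of the lower-level objective. Assuming the metric subregularity constraint qualification for $g$, we obtain the following.

- We compute the directional derivative of the slope along $\operatorname{gph}N_\Omega$. It is again a slope of the same kind, so the computation can be repeated (Theorem 3.3).
- For Lipschitz $\varphi$, we prove a multiplier rule in each critical direction in which (1.2) gives an error bound (Theorem 4.2). Convexity, uniqueness and second-order conditions are not required.
- For a unique multiplier, the rule is that of [11] with additional chord terms, which vanish for convex $\Omega$ (Corollary 4.3). Under a directional second-order condition we also give a coderivative test for the error bound (Proposition 4.4).

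Section 2 collects the tools from variational analysis. Section 3 develops the calculus for the slope. Section 4 contains the optimality conditions and two examples, and Section 5 concludes.

## 2 Preliminaries

We follow the notation of [14]. Thus $T$, $\widehat N$ and $N$ are the tangent, regular normal and limiting normal cones, $\partial$ is the limiting subdifferential, and $D^*S(\omega)(v^*)=\{y^*\mid (y^*,-v^*)\in N_{\operatorname{gph}S}(\omega)\}$. We write $\mathbb S$ for the unit sphere, $\mathbf d$ for the distance, $\delta_C$ for the indicator function and $C^\circ$ for the polar cone. The convex conic hull of $C$ is $\operatorname{cone}C$, with $\operatorname{cone}\emptyset=\{0\}$. Directional neighborhoods are the sets

$$V_\varepsilon(d):=\{td'\mid 0\le t<\varepsilon,\ \|d'-d\|<\varepsilon\}.$$

Lipschitz continuity on such a set always refers to arbitrary pairs of its points. We read the Lipschitz hypothesis of [11] in the same way.

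**Definition 2.1** (Directional constructions [4, 6]). The directional subdifferential and normal cone are

$$\partial f(\bar w;d):=\limsup_{t\downarrow0,\ d'\to d}\partial f(\bar w+td'),\qquad N_C(\bar w;d):=\limsup_{t\downarrow0,\ d'\to d}N_C(\bar w+td').$$

The directional coderivative $D^*S(\omega;\omega')$ is defined by means of $N_{\operatorname{gph}S}(\omega;\omega')$.

**Definition 2.2** (Subderivatives [14]). We set

$$df(\bar w)(d):=\liminf_{t\downarrow0,\ d'\to d}\frac{f(\bar w+td')-f(\bar w)}{t},$$

$$\tfrac12d^2\theta(y|p)(v):=\liminf_{t\downarrow0,\ v'\to v}\frac{\theta(y+tv')-\theta(y)-t\langle p,v'\rangle}{t^2}.$$

The function $\theta$ is twice epi-differentiable at $y$ for $p$ if, for every $v$ and every $t_k\downarrow0$, the second lower limit is attained along some *recovery sequence* $v_k\to v$.

The metric subregularity constraint qualification (MSCQ) holds at $y\in\Omega$ if $\mathbf d(\cdot,\Omega)\le\kappa_0\,\mathbf d(g(\cdot),R^q_-)$ near $y$ for some $\kappa_0$. It then holds at all nearby $y'\in\Omega$. At these points $T_\Omega(y')$ is convex polyhedral and $N_\Omega(y')=T_\Omega(y')^\circ$. Moreover, for $p\in N_\Omega(y')$ the multiplier set

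$$\Lambda(y',p):=\{\lambda\in N_{R^q_-}(g(y'))\mid \nabla g(y')^T\lambda=p\}$$

contains an element of norm at most $\kappa_0\|p\|$; see [8, Proposition 4 and Theorem 3].

We call $\theta$ *max-quadratic* with data $(\mathcal A,K)$ if

$$\theta(v)=\tfrac12\max_{A\in\mathcal A}\langle Av,v\rangle+\delta_K(v),$$

where $\mathcal A$ is a nonempty polytope of symmetric matrices and $K$ is a convex polyhedral cone.

**Lemma 2.3.** *Let $\omega=(y,p)\in G:=\operatorname{gph}\partial\theta$, where either $\theta=\delta_\Omega$ and MSCQ holds at $y$, or $\theta$ is max-quadratic with data $(\mathcal A,K)$.*

*(i) There is $c>0$ such that, for all $(y',p')\in G$ near $\omega$ and all $z\in R^m$,*

$$\theta(z)\ge\theta(y')+\langle p',z-y'\rangle-c\|z-y'\|^2.\tag{2.1}$$

*(ii) The function $\theta$ is twice epi-differentiable at $y$ for $p$, and $\theta':=\frac12d^2\theta(y|p)$ is max-quadratic. In the first case its data are*

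$$\mathcal A'=\operatorname{conv}\{\nabla^2\langle\lambda,g\rangle(y)\mid\lambda\text{ is a vertex of }\Lambda(y,p)\},\qquad K'=T_\Omega(y)\cap\{p\}^\perp .$$

*In the second case, with $\mathcal A(y):=\arg\max_{A\in\mathcal A}\langle Ay,y\rangle$, they are*

$$\mathcal A'=\{A\in\mathcal A(y)\mid p-Ay\in N_K(y)\},\qquad K'=\{h\in T_K(y)\mid\langle Ay-p,h\rangle\le0\ \ \forall A\in\mathcal A(y)\}.$$

*(iii) $T_G(\omega)=\operatorname{gph}\partial\theta'$. For every $\omega'$ in this cone and every $t_k\downarrow0$ there are points $\omega+t_k\omega'+o(t_k)$ in $G$.*

*Proof.* A max-quadratic function becomes convex after adding a multiple of $\|\cdot\|^2$, which gives (2.1). For $\theta=\delta_\Omega$, choose $\lambda\in\Lambda(y',p')$ with $\|\lambda\|\le\kappa_0\|p'\|$. For $z\in\Omega$ in a small ball around $y$, Taylor's formula gives

$$\langle p',z-y'\rangle\le\langle\lambda,g(z)\rangle+c\|z-y'\|^2\le c\|z-y'\|^2 .$$

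Outside this ball $\|z-y'\|$ is bounded away from zero, and the Cauchy–Schwarz inequality suffices.

Assertion (ii) is the chain rule for second subderivatives: see [13, Section 5] for the first case and [14, Theorem 13.14] for the second. By (i), $\theta$ is prox-regular and subdifferentially continuous at $y$ for $p$. Hence (iii) follows from (ii) and [14, Theorem 13.40]. □

The next lemma is a directional version, for functions, of [14, Proposition 6.27(a)].

**Lemma 2.4.** *Let $f$ be Lipschitz on $\bar w+V_\varepsilon(d)$ and put $f':=df(\bar w)$. Then $f'$ is Lipschitz near $d$ and $\partial f'(d)\subset\partial f(\bar w;d)$. If $f$ is Lipschitz around $\bar w$, then $f'$ is globally Lipschitz and $\partial f'(d)\subset\partial f(\bar w)$ for all $d$.*

*Proof.* The quotients $\Delta_t:=(f(\bar w+t\,\cdot)-f(\bar w))/t$ are bounded and uniformly Lipschitz near $d$. So $f'$ is their pointwise lower limit there, and it is Lipschitz.

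Let $d^*$ be a regular subgradient of $f'$ at a point $d'$ near $d$, and let $\beta>0$. On a small closed ball $U$ around $d'$, the function $f'-\langle d^*,\cdot\rangle+\beta\|\cdot-d'\|$ has the unique minimizer $d'$. By the Arzelà–Ascoli theorem there are $t_k\downarrow0$ such that $\Delta_{t_k}$ converges uniformly on $U$ to a function that majorizes $f'$ and agrees with it at $d'$. Hence the minimizers $d_k$ of $\Delta_{t_k}-\langle d^*,\cdot\rangle+\beta\|\cdot-d'\|$ on $U$ tend to $d'$. The sum rule gives $\mathbf d(d^*,\partial f(\bar w+t_kd_k))\le\beta$ for large $k$.

Since $\beta$ is arbitrary, $d^*\in\partial f(\bar w;d')$. The graph of $\partial f(\bar w;\cdot)$ is closed, so the first assertion follows. The second follows by applying the first to every $d$. □

## 3 Calculus for the global slope

In this section we differentiate the slope along the subdifferential graph. We use a class of objects that is preserved by this operation. Whenever $\theta=\delta_\Omega$, only base points at which MSCQ holds are considered.

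**Definition 3.1.** A *pair* $\Pi=(\theta,Z)$ consists of a nonnegative function $\theta$ as in Lemma 2.3 and a compact, possibly empty set $Z\subset\mathbb S$ such that

$$\|z_k\|\to\infty,\quad z_k/\|z_k\|\to e,\quad \theta(z_k)=O(\|z_k\|)\quad\Longrightarrow\quad e\in Z.\tag{3.1}$$

For $\omega=(y,p)\in G:=\operatorname{gph}\partial\theta$ and $z\in\operatorname{dom}\theta\setminus\{y\}$, put

$$s(\omega;z):=\frac{\langle p,z-y\rangle+\theta(y)-\theta(z)}{\|z-y\|},\qquad \gamma(\omega):=\max\Big\{0,\ \sup_z s(\omega;z),\ \sup_{e\in Z}\langle p,e\rangle\Big\}.$$

We call $\gamma$ the *slope* of $\Pi$. We set $\Phi:=\gamma$ on $G$ and $\Phi:=+\infty$ elsewhere.

If $\gamma(\omega)>0$, the set $\mathcal S(\omega)$ of *steepest chords* consists of the vectors

$$\Big(\gamma(\omega)\frac{z-y}{\|z-y\|^2},\frac{z-y}{\|z-y\|}\Big)\ \text{ with } s(\omega;z)=\gamma(\omega),\qquad (0,e)\ \text{ with } e\in Z,\ \langle p,e\rangle=\gamma(\omega).$$

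Their *lengths* are $\|z-y\|$ and $\infty$, respectively. If $\gamma(\omega)=0$, we put $\mathcal S(\omega):=\emptyset$.

Primes and subscripts on $\Pi$ carry over to all associated objects. The first result is a Danskin-type formula.

**Proposition 3.2.** *The slope is finite and continuous on $G$. As $\omega'\to\omega$ in $G$, with $\delta:=\|\omega'-\omega\|$, the following hold.*

*(i) If $\gamma(\omega)=0$, then $\gamma(\omega')=O(\delta)$.*

*(ii) If $\gamma(\omega)>0$, then $\mathcal S(\omega)$ is nonempty and compact, and*

$$\gamma(\omega')=\gamma(\omega)+\max_{\sigma\in\mathcal S(\omega)}\langle\sigma,\omega'-\omega\rangle+o(\delta).\tag{3.2}$$

*Proof.* Write $\omega'=(y',p')$, $r=\|z-y'\|$ and $e=(z-y')/r$. By (2.1) and $\theta\ge0$,

$$s(\omega';z)\le\min\{cr,\ \|p'\|+\theta(y')/r\}.\tag{3.3}$$

So $\gamma$ is finite, and the sets $\mathcal S(\omega')$ are uniformly bounded near $\omega$. Applying (2.1) at $\omega$ and at $\omega'$ gives $\theta(y')-\theta(y)-\langle p,y'-y\rangle=O(\delta^2)$. Hence, uniformly in $z$,

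$$r\,s(\omega';z)=\big[\langle p,z-y\rangle+\theta(y)-\theta(z)\big]+r\langle p'-p,e\rangle+O(\delta^2).\tag{3.4}$$

The bracket is at most $\gamma(\omega)\|z-y\|$.

(i) Use (3.3) for $r\le\delta$ and (3.4) for $r>\delta$. For $e\in Z$ we have $\langle p',e\rangle\le\delta$.

(ii) Let $\omega_k=(y_k,p_k)\to\omega$ in $G$, and let $\liminf s(\omega_k;z_k)\ge\gamma(\omega)$. Define $r_k$ and $e_k$ as above. By (3.3), $r_k$ is bounded away from zero. We claim that every cluster point of $(\gamma(\omega)e_k/r_k,e_k)$ lies in $\mathcal S(\omega)$.

If $z_k\to z$ along a subsequence, lower semicontinuity of $\theta$ gives $s(\omega;z)\ge\gamma(\omega)$. If $\|z_k\|\to\infty$ and $e_k\to e$, then $\theta(z_k)=O(\|z_k\|)$, so $e\in Z$, and $\theta\ge0$ gives $\langle p,e\rangle\ge\gamma(\omega)$. This proves the claim. It also holds, with $r_k=\infty$, for $e_k\in Z$ with $\liminf\langle p_k,e_k\rangle\ge\gamma(\omega)$. Taking $\omega_k=\omega$ shows that $\mathcal S(\omega)$ is nonempty and compact.

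Since $0\le\|z-y\|-r-\langle e,y'-y\rangle\le\delta^2/(2r)$, formula (3.4) yields

$$s(\omega';z)\le\gamma(\omega)+\big\langle(\gamma(\omega)e/r,\,e),\,\omega'-\omega\big\rangle+O(\delta^2)\tag{3.5}$$

uniformly for $r$ bounded away from zero, with equality if $s(\omega;z)=\gamma(\omega)$. The analogous statement holds for $\langle p',e\rangle$ with $e\in Z$ and $r=\infty$.

In the equality case, $(\gamma(\omega)e/r,e)$ differs from the corresponding element of $\mathcal S(\omega)$ by $O(\delta)$. This gives "$\ge$" in (3.2). For "$\le$", apply (3.5) to steepest chords at an arbitrary sequence $\omega_k\to\omega$ and use the claim. Continuity follows from (i) and (ii). □

Now let $\bar\omega=(\bar y,\bar p)\in G$ satisfy $\gamma(\bar\omega)=0$. Then

$$D(z):=\theta(z)-\theta(\bar y)-\langle\bar p,z-\bar y\rangle\ge0\qquad\forall z .$$

We define $\Pi'=(\theta',Z')$, *derived from $\Pi$ at $\bar\omega$*, by $\theta':=\frac12d^2\theta(\bar y|\bar p)$ and

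$$Z':=\{e\in Z\mid\langle\bar p,e\rangle=0\}\ \cup\ \Big\{\frac{z-\bar y}{\|z-\bar y\|}\ \Big|\ D(z)=0,\ z\ne\bar y\Big\}\ \cup\ \{e\in\mathbb S\mid\theta'(e)=0\}.\tag{3.6}$$

**Theorem 3.3.** *The object $\Pi'$ is a pair. Let $t_k\downarrow0$ and $\omega_k=(y_k,p_k)=\bar\omega+t_k(v_k,b_k)\in G$ with $(v_k,b_k)\to\omega'=(v,b)$.*

*(i) We have $\omega'\in G'$ and $\gamma(\omega_k)/t_k\to\gamma'(\omega')$. Consequently $d\Phi(\bar\omega)=\Phi'$.*

*(ii) Suppose that $\gamma'(\omega')=0$, and let $\Pi''$ be derived from $\Pi'$ at $\omega'$. If $\sigma_k\in\mathcal S(\omega_k)$ have lengths $r_k$ with $\liminf r_k/t_k>0$, then all cluster points of $\sigma_k$ lie in $\{0\}\times Z''$.*

*Proof.* We first show that, for $\rho_k=\|z_k-\bar y\|>0$,

$$\frac{z_k-\bar y}{\rho_k}\to e,\qquad\frac{D(z_k)}{\min\{\rho_k,\rho_k^2\}}\to0\qquad\Longrightarrow\qquad e\in Z'.\tag{3.7}$$

Pass to a subsequence with $\rho_k\to\rho\in[0,\infty]$. If $\rho=0$, then $\theta'(e)=0$. If $0<\rho<\infty$, then $D(\bar y+\rho e)=0$. If $\rho=\infty$, then $0\le\theta(z_k)/\rho_k\to\langle\bar p,e\rangle$. So $e\in Z$ by (3.1), and $\gamma(\bar\omega)=0$ forces $\langle\bar p,e\rangle=0$. This proves (3.7).

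The first and third sets in (3.6) are closed, so $Z'$ is compact by (3.7). The function $\theta'$ is nonnegative, lower semicontinuous and positively homogeneous of degree two. The premise of (3.1) for $\theta'$ therefore implies $\theta'(e)=0$. Thus $\Pi'$ is a pair. Also $\omega'\in G'$ by Lemma 2.3(iii).

Next we show that $D(y_k)/t_k^2\to\theta'(v)$. The lower estimate is the definition of $\theta'$. For the upper estimate, take a recovery sequence $v_k'\to v$. By (2.1) at $\omega_k$,

$$D(\bar y+t_kv'_k)\ge D(y_k)+t_k^2\langle b_k,v_k'-v_k\rangle-ct_k^2\|v_k'-v_k\|^2 ,$$

and the last two terms are $o(t_k^2)$.

The remaining steps use the identity

$$\frac{s(\omega_k;z)}{t_k}=\Big\langle b_k,\frac{z-y_k}{\|z-y_k\|}\Big\rangle+\frac{D(y_k)-D(z)}{t_k\|z-y_k\|}.\tag{3.8}$$

*Lower estimate.* Let $v'\in\operatorname{dom}\theta'\setminus\{v\}$, and insert $z=\bar y+t_kv_k'$ in (3.8), where $v_k'\to v'$ is a recovery sequence. This gives $\liminf\gamma(\omega_k)/t_k\ge s'(\omega';v')$.

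We also have $\liminf\gamma(\omega_k)/t_k\ge\langle b,e\rangle$ for every $e\in Z'$. For the first set in (3.6), use $\langle p_k,e\rangle=t_k\langle b_k,e\rangle$. For the second, insert the fixed point $z$ in (3.8). For the third, note that $s'(\omega';\tau e)\to\langle b,e\rangle$ as $\tau\to\infty$. Hence $\liminf\gamma(\omega_k)/t_k\ge\gamma'(\omega')$.

*Upper estimate.* It suffices to consider subsequences with $\gamma(\omega_k)>0$ and $\gamma(\omega_k)/t_k\to\alpha\in[0,\infty]$. Take any $(\chi_k,e_k)\in\mathcal S(\omega_k)$, with lengths $r_k$. We may assume that $e_k\to e$ and that one of four cases occurs. In the last three, $z_k=y_k+r_ke_k$.

1. All $r_k=\infty$. Then $e_k\in Z$, $\langle\bar p,e_k\rangle\le0$ and $0<\gamma(\omega_k)=\langle\bar p,e_k\rangle+t_k\langle b_k,e_k\rangle$. Hence $e\in Z'$ and $\alpha\le\langle b,e\rangle$.
2. $r_k/t_k\to0$. Then $\alpha=0$ by (3.3).
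3. $r_k/t_k\to\tau\in(0,\infty)$. Then $(z_k-\bar y)/t_k\to v+\tau e$. By (3.8), this point lies in $\operatorname{dom}\theta'$ and $\alpha\le s'(\omega';v+\tau e)$.
4. $r_k<\infty$ and $r_k/t_k\to\infty$. By (3.8), $\alpha\le\langle b,e\rangle$ and $D(z_k)=O(t_kr_k)$. Since $\|z_k-\bar y\|/r_k\to1$, (3.7) gives $e\in Z'$.

In each case $\alpha\le\gamma'(\omega')$. Together with Lemma 2.3(iii), this proves (i).

In the situation of (ii), $\alpha=0$ and Case 2 is excluded. Thus $\|\chi_k\|=\gamma(\omega_k)/r_k\to0$. Moreover, either $e\in Z'$ and $\langle b,e\rangle=0$, or $s'(\omega';v+\tau e)=0$. Both imply $e\in Z''$. □

From now on, $\bar w=(\bar x,\bar y)$ is feasible for (MP-PVI) and MSCQ holds at $\bar y$. Put $\bar p:=-F(\bar w)$ and $\omega_0:=(\bar y,\bar p)$. Let $\Pi_0:=(\delta_\Omega,Z_0)$, where $Z_0$ consists of all limits of $z_k/\|z_k\|$ with $z_k\in\Omega$ and $\|z_k\|\to\infty$.

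Each $e\in Z_0$ is a limit of vectors $(z-y)/\|z-y\|$ with $z\in\Omega$. So $\gamma_0(y,p)$ is the expression (1.2) with $-p$ in place of $F(x,y)$. In particular, $\gamma_0(\omega_0)=0$ and

$$|\operatorname{res}(x,y)-\gamma_0(y,p)|\le\|F(x,y)+p\|\qquad\forall (y,p)\in G_0 .\tag{3.9}$$

Let $\Pi_1$ be derived from $\Pi_0$ at $\omega_0$. Given $\omega_j$ with $\Phi_j(\omega_j)=0$, let $\Pi_{j+1}$ be derived from $\Pi_j$ at $\omega_j$. These pairs depend on $\Omega$ only through $g(\bar y)$, $\nabla g(\bar y)$, $\nabla^2g(\bar y)$, the set $Z_0$, and the lower-level solution set at $\bar w$.

When $\Lambda(\bar y,\bar p)=\{\lambda\}$, we write

$$H:=\nabla^2\langle\lambda,g\rangle(\bar y),\qquad B:=\nabla g(\bar y),\qquad\mathcal K:=T_{R^q_-}(g(\bar y))\cap\{\lambda\}^\perp ,$$

and $B_i$ for the rows of $B$. Then $\theta_1(v)=\frac12\langle Hv,v\rangle+\delta_{\mathcal K}(Bv)$. So $\omega_1=(v,b)$ belongs to $G_1$ exactly when

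$$b=Hv+B^T\eta\quad\text{for some }\eta\in N_{\mathcal K}(Bv).\tag{3.10}$$

For such an $\eta$ put

$$I_+(\eta):=\{i\mid\lambda_i>0\text{ or }\eta_i>0\},\qquad I_-:=\{i\mid g_i(\bar y)<0\text{ or }B_iv<0\},$$

and let $I_0(\eta)$ contain the remaining indices.

**Proposition 3.4.** *Let $\Lambda(\bar y,\bar p)=\{\lambda\}$ and $\Phi_1(\omega_1)=0$, and let $\eta$ be any solution of (3.10). Then $\theta_2=\frac12\langle H\cdot,\cdot\rangle+\delta_{K_2}$, where*

$$K_2=\{h\mid B_ih=0\ (i\in I_+(\eta)),\ \ B_ih\le0\ (i\in I_0(\eta))\}.$$

*If $j\ge2$, $\omega\in G_j$ and $y^*\in D^*\partial\theta_j(\omega)(v^*)$, then $y^*=Hv^*+B^T\xi$ for some $\xi$ with*

$$\begin{gathered}\xi_i=0\ \ (i\in I_-),\qquad B_iv^*=0\ \ (i\in I_+(\eta)),\\ \xi_i\,B_iv^*=0\ \text{ or }\ \min\{\xi_i,B_iv^*\}>0\ \ (i\in I_0(\eta)).\end{gathered}\tag{3.11}$$

*Proof.* Let $C=B^{-1}\mathcal C$, where $\mathcal C$ is a product of factors $\{0\}$, $R_-$ and $R$. Every $\nu\in N_C(h)$ has the form $B^T\eta'$ with $\eta'\in N_{\mathcal C}(Bh)$, and

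$$T_C(h)\cap\{\nu\}^\perp=B^{-1}\big(T_{\mathcal C}(Bh)\cap\{\eta'\}^\perp\big).$$

The cone in parentheses arises from $\mathcal C$ by changing some factors $R_-$ into $\{0\}$ or $R$. With Lemma 2.3(ii), this gives the formula for $\theta_2$.

By iteration and Lemma 2.3(iii), every tangent cone to $G_j$ equals $\{(h,Hh+\nu)\mid\nu\in N_C(h)\}$ for some such $C$, with $\mathcal C_i=\{0\}$ on $I_+(\eta)$ and $\mathcal C_i=R$ on $I_-$. This cone contains $(h,Hh)$ for $h\in C$ and $(0,\nu)$ for $\nu\in C^\circ$. Hence a regular normal $(y^*,-v^*)$ satisfies

$$y^*-Hv^*\in C^\circ=B^T\mathcal C^\circ,\qquad -Bv^*\in\mathcal C .$$

These conditions are closed, and there are finitely many $\mathcal C$. So every limiting normal satisfies them for some $\mathcal C$, which gives (3.11). □

The conditions (3.11) are the componentwise form of the inclusion $\xi\in D^*N_{R^q_-}((g(\bar y),\lambda);(Bv,\eta))(Bv^*)$ used in [11].

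## 4 Directional necessary optimality conditions

Let $\mathcal F$ be the feasible set of (MP-PVI). For $w=(x,y)$ and $d=(u,v)$ put

$$f(w):=\max_i\big(\varphi_i(w)-\varphi_i(\bar w)\big),\qquad f_1:=df(\bar w),\qquad\omega(d):=(v,-\nabla F(\bar w)d).$$

The point $\bar w$ is a local weakly Pareto solution exactly when $f\ge0$ on $\mathcal F$ near $\bar w$.

**Definition 4.1.** The *slope error bound* holds in direction $d$ if there are $\kappa,\varepsilon>0$ such that

$$\mathbf d(w,\mathcal F)\le\kappa\operatorname{res}(w)\qquad\text{for all }w=(x,y)\in\bar w+V_\varepsilon(d)\text{ with }y\in\Omega.\tag{4.1}$$

A direction $d_1$ is *critical* if $f_1(d_1)\le0$ and $\Phi_1(\omega(d_1))=0$. A *critical chain* is a sequence $d_1,\dots,d_{J-1}$ such that

$$f_j(d_j)\le0,\qquad\Phi_j(\omega(d_j))=0\qquad(1\le j<J),$$

where $f_{j+1}:=df_j(d_j)$ and $\Pi_{j+1}$ is derived from $\Pi_j$ at $\omega(d_j)$.

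The zero direction is critical. By Theorem 3.3, so is every $d\in T_{\mathcal F}(\bar w)$ for which the directional derivative $\varphi'(\bar w;d)$ exists and lies in $R^l_-$.

Unit tangents to $\Omega$ at $y$ are limits of vectors $(z-y)/\|z-y\|$ with $z\in\Omega$. Hence, for $y\in\Omega$ near $\bar y$,

$$\mathbf d(0,M(w))=\max\{\langle-F(w),e\rangle\mid e\in T_\Omega(y),\ \|e\|\le1\}\le\operatorname{res}(w).\tag{4.2}$$

Equality holds for convex $\Omega$. In that case (4.1) is exactly directional metric subregularity of $M$.

**Theorem 4.2.** *Let $\bar w$ be a local weakly Pareto solution of (MP-PVI), and let MSCQ hold at $\bar y$. Let $d_1$ be a critical direction in which the slope error bound holds, and let $\varphi$ be Lipschitz on $\bar w+V_\varepsilon(d_1)$ for some $\varepsilon>0$.*

*Then there are a critical chain $d_1,\dots,d_{J-1}$ of mutually orthogonal directions with $2\le J\le n+m+2$, a point $\hat\omega\in G_J$, and multipliers*

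$$z^*\in R^l_+\ \text{ with }\ \textstyle\sum_iz_i^*=1,\qquad v^*\in R^m,\qquad(\chi,\zeta)\in\operatorname{cone}\mathcal S_J(\hat\omega)$$

*such that*

$$0\in\partial\langle z^*,\varphi\rangle(\bar w;d_1)+\nabla F(\bar w)^T(v^*-\zeta)+\{0\}\times\big(\chi+D^*\partial\theta_J(\hat\omega)(v^*)\big).\tag{4.3}$$

*Moreover:*

*(a) If $\theta_2$ is convex, then (4.3) also has a solution with $z^*$ as above, $J=2$, $\hat\omega=0$, $\chi=0$ and $\zeta\in\operatorname{cone}Z_2$.*

*(b) If $\Omega$ is convex, then $\chi=\zeta=0$ in the first assertion.*

The repeated linearization and the final quadratic penalty in the proof follow the scheme of Gfrerer [7]. Theorem 3.3 carries global lower-level optimality through that scheme.

*Proof.* We may use the same $\varepsilon$ in both hypotheses. Let $L$ be a Lipschitz constant of $f$ on $\bar w+V_\varepsilon(d_1)$. Write $\nabla F=\nabla F(\bar w)$ and $b_j=-\nabla Fd_j$. For $d=(u,v)$ and $b\in R^m$, set

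$$P_j(d,b):=\|\nabla Fd+b\|+\Phi_j(v,b).$$

*Step 1: exact penalization.* We prove that

$$f_j(d)+L\kappa P_j(d,b)\ge0\tag{4.4}$$

for $j=1$ and all $(d,b)$ near $(d_1,b_1)$. We may assume $(v,b)\in G_1$. By continuity of $\gamma_1$, we may also assume $\|d-d_1\|+\kappa P_1(d,b)<\varepsilon$.

Choose $t_k\downarrow0$ with $f(\bar w+t_kd)/t_k\to f_1(d)$. Lemma 2.3(iii) provides $(y_k,p_k)=\omega_0+t_k(v,b)+o(t_k)\in G_0$. Put $w_k=(\bar x+t_ku,y_k)$. By (3.9) and Theorem 3.3(i),

$$\operatorname{res}(w_k)\le\|F(w_k)+p_k\|+\gamma_0(y_k,p_k)=t_kP_1(d,b)+o(t_k).$$

By (4.1) there are $\tilde w_k\in\mathcal F$ with $\|\tilde w_k-\bar w-t_kd\|\le\kappa t_kP_1(d,b)+o(t_k)$. For large $k$ they lie in $\bar w+V_\varepsilon(d_1)$, so

$$0\le f(\tilde w_k)\le f(\bar w+t_kd)+L\kappa t_kP_1(d,b)+o(t_k).$$

Dividing by $t_k$ gives (4.4).

*Step 2: passage to the next pair.* Suppose that $f_j$ is Lipschitz near $d_j$, that (4.4) holds near $(d_j,b_j)$, and that $f_j(d_j)\le0=\Phi_j(\omega(d_j))$. Then $f_j(d_j)=0$ by (4.4), and $f_{j+1}$ is globally Lipschitz by Lemma 2.4.

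Take any $(d,b)$ with $(v,b)\in G_{j+1}$. Choose $t_k\downarrow0$ with $f_j(d_j+t_kd)/t_k\to f_{j+1}(d)$, and then $(v^k,b^k)\to(v,b)$ with $\omega(d_j)+t_k(v^k,b^k)\in G_j$. Evaluate (4.4) at $(d_j,b_j)+t_k(u,v^k,b^k)$, divide by $t_k$, and apply Theorem 3.3(i). This shows that (4.4) holds everywhere at level $j+1$.

*Step 3: construction of the chain.* If $h$ is positively homogeneous and $h(a)=0$, then

$$h\big(a+t(a'+\tau a)\big)=(1+t\tau)\,h\Big(a+\frac{t}{1+t\tau}a'\Big)$$

for $\tau\in R$ and small $t>0$. So $dh(a)$ is invariant under translation by multiples of $a$. It also inherits every translation invariance of $h$. The functions $f_j$ and $\Phi_j$, $j\ge1$, are subderivatives and hence positively homogeneous. By induction,

$$f_j(\cdot+d)=f_j,\qquad\Phi_j(\cdot+\omega(d))=\Phi_j\qquad\forall d\in E_j:=\operatorname{span}\{d_1,\dots,d_{j-1}\}.\tag{4.5}$$

For $j=2,3,\dots$, choose a nonzero $d_j\perp E_j$ with $f_j(d_j)\le0=\Phi_j(\omega(d_j))$, as long as one exists. Step 2 applies each time. The process stops at some $J\le n+m+2$.

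*Step 4: the multipliers.* Consider the lower semicontinuous function

$$Q(d,b):=f_J(d)+\tfrac12\|\nabla Fd+b\|^2+\tfrac12\Phi_J(v,b)^2 .$$

Its sublevel sets in $E_J^\perp\times R^m$ are bounded. Otherwise, normalize an unbounded sequence in such a set and pass to a limit $(d,b)\ne0$. Since $f_J$ is Lipschitz and the other terms are homogeneous of degree two, we get

$$b=-\nabla Fd,\qquad\Phi_J(v,b)=0,\qquad f_J(d)\le0 .$$

Thus $d\ne0$ and $d\perp E_J$, contrary to the choice of $J$.

By (4.5), $Q$ therefore has a global minimizer $(\hat d,\hat b)$. Put

$$\hat\omega=(\hat v,\hat b),\qquad a=\nabla F\hat d+\hat b,\qquad\mu=\gamma_J(\hat\omega).$$

By Proposition 3.2, on $G_J$ we have

$$\tfrac12\gamma_J(\omega)^2=\tfrac12\mu^2+\mu\max_{\sigma\in\mathcal S_J(\hat\omega)}\langle\sigma,\omega-\hat\omega\rangle+o(\|\omega-\hat\omega\|),$$

where the middle term is absent if $\mu=0$. After the remainder is dropped, zero is still a regular subgradient at $(\hat d,\hat b)$. All summands except the indicator of $G_J$ are then locally Lipschitz. The sum rule [14, Corollary 10.9] gives

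$$d^*\in\partial f_J(\hat d),\qquad(\chi,\zeta)\in\operatorname{cone}\mathcal S_J(\hat\omega),\qquad(y^*,-v^*)\in N_{G_J}(\hat\omega)$$

with

$$d^*+\nabla F^Ta+(0,\chi+y^*)=0,\qquad a+\zeta-v^*=0.\tag{4.6}$$

*Step 5: the weights.* Repeated use of Lemma 2.4 gives $d^*\in\partial f(\bar w;d_1)$. So $d^*=\lim d_k^*$ with $d_k^*\in\partial f(w_k)$, where $w_k=\bar w+t_kd^k$, $t_k\downarrow0$ and $d^k\to d_1$.

By the chain rule [14, Theorem 10.49], $d^*_k\in\partial\langle z_k^*,\varphi\rangle(w_k)$ for some $z_k^*$ in the unit simplex. Along a subsequence $z_k^*\to z^*$, and

$$\mathbf d\big(d_k^*,\partial\langle z^*,\varphi\rangle(w_k)\big)=O(\|z_k^*-z^*\|).$$

Thus $d^*\in\partial\langle z^*,\varphi\rangle(\bar w;d_1)$, and (4.6) becomes (4.3).

*Step 6: the convex cases.* If $\theta_2$ is convex, then $s_2\le0$, so $\gamma_2(v,b)=\max_{e\in Z_2\cup\{0\}}\langle b,e\rangle$ on $G_2$. By Step 2, the origin minimizes $f_2+L\kappa P_2$. The sum rule at the origin gives (4.6) with $d^*\in\partial f_2(0)$, $(y^*,-v^*)\in N_{G_2}(0)$, $\chi=0$ and $\zeta\in\operatorname{cone}Z_2$. Step 5 then yields (a).

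If $\Omega$ is convex, then $\gamma_0$ vanishes on $G_0$. By Theorem 3.3(i), every $\gamma_j$ vanishes on $G_j$. So $\mathcal S_J(\hat\omega)=\emptyset$, which is (b). □

**Corollary 4.3.** *In Theorem 4.2, suppose also that $\Lambda(\bar y,\bar p)=\{\lambda\}$, and write $d_1=(u,v)$. Let $\eta\in N_{\mathcal K}(Bv)$ be any solution of $\nabla F(\bar w)d_1+Hv+B^T\eta=0$. Then there are $z^*,v^*,\chi,\zeta$ as in that theorem and $\xi$ satisfying (3.11) such that*

$$0\in\partial\langle z^*,\varphi\rangle(\bar w;d_1)+\nabla F(\bar w)^T(v^*-\zeta)+\big(0,\ \chi+Hv^*+B^T\xi\big).\tag{4.7}$$

*If $H$ is positive semidefinite on $K_2-K_2$, in particular if $|I_0(\eta)|\le1$, one can instead take $\chi=0$ and $\zeta\in\operatorname{cone}Z_2$. If $\Omega$ is convex, one can take $\chi=\zeta=0$.*

*Proof.* Combine Theorem 4.2 with Proposition 3.4. Semidefiniteness on $K_2-K_2$ makes $\theta_2$ convex. If $|I_0(\eta)|\le1$, then $K_2-K_2=K_2\cup(-K_2)$, and semidefiniteness follows from $\theta_2\ge0$. □

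Write $\omega(d_1)=(v,b)$. By (3.6), $Z_2$ contains the directions orthogonal to $b$ that lead from $\bar y$ to other lower-level solutions. These correspond to the multipliers of [12, 16]. It also contains the directions from $v$ to the other global solutions of the quadratic program

$$\min\ \tfrac12\langle Hv',v'\rangle-\langle b,v'\rangle\quad\text{s.t.}\quad Bv'\in\mathcal K .$$

The latter can occur even when $\bar y$ is the only lower-level solution.

We now give a test for (4.1). Its proof adapts the Ekeland argument used for directional subregularity in [6].

**Proposition 4.4.** *Let $\bar w$ be feasible, let MSCQ hold at $\bar y$, and let $\Lambda(\bar y,\bar p)=\{\lambda\}$. Let $\omega_1=\omega(d)$ satisfy $\Phi_1(\omega_1)=0$. Assume the following.*

*(a) For every solution $\eta$ of (3.10), $H$ is positive definite on $\{h\mid B_ih=0,\ i\in I_+(\eta)\}$.*

*(b) For every finite family $e^i\in Z_2$, $\mu_i\ge0$, the inclusion*

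$$0\in\nabla F(\bar w)^T\Big(v^*-\sum_i\mu_ie^i\Big)+\{0\}\times D^*N_\Omega(\omega_0;\omega_1)(v^*)$$

*implies that $v^*=0$ and all $\mu_i=0$.*

*Then the slope error bound holds in direction $d$.*

*Proof.* Suppose not. Then there are $t_k\downarrow0$, $d^k\to d$ and $w_k'=(x_k',y_k')=\bar w+t_kd^k$ with $y_k'\in\Omega$ and

$$\varepsilon_k:=\mathbf d(w_k',\mathcal F)>k^2\operatorname{res}(w_k').$$

Note that $\varepsilon_k=O(t_k)$. On a closed neighborhood of $(\bar w,\bar p)$ define

$$h(w,p):=\big(\|F(w)+p\|^2+\Phi_0(y,p)^2\big)^{1/2}.$$

Let $p_k'$ be the projection of $-F(w_k')$ onto $N_\Omega(y_k')$. By (4.2) and (3.9), $h(w_k',p_k')<3\varepsilon_k/k^2$.

Ekeland's principle gives a point $(w_k,p_k)$ within distance $\varepsilon_k/k$ of $(w_k',p_k')$ that minimizes $h+\frac3k\|\cdot-(w_k,p_k)\|$ and satisfies $h_k:=h(w_k,p_k)\le h(w_k',p_k')=o(t_k)$. For $k\ge2$ we have $w_k\notin\mathcal F$, so $h_k>0$. Also

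$$\omega^k:=(y_k,p_k)=\omega_0+t_k\omega_1+o(t_k).$$

Put $a_k=(F(w_k)+p_k)/h_k$ and $\mu^k=\gamma_0(\omega^k)/h_k$, so that $\|a_k\|^2+(\mu^k)^2=1$. As in Step 4 above, there are $(y_k^*,-v_k^*)\in N_{G_0}(\omega^k)$ and $(\chi_k,\zeta_k)\in\mu^k\operatorname{conv}\mathcal S_0(\omega^k)$, the latter being zero if $\mu^k=0$, such that

$$\nabla F(w_k)^Ta_k+(0,\chi_k+y_k^*)\to0,\qquad a_k+\zeta_k-v_k^*\to0.\tag{4.8}$$

All these sequences are bounded, so we may assume that they converge.

We claim that no subsequence has steepest chords of lengths $r_k=o(t_k)$. Suppose it does, with endpoints $z_k=y_k+r_ke_k$ and $e_k\to e$. Choose bounded $\lambda^k\in\Lambda(y_k,p_k)$. Then $\lambda^k\in N_{R^q_-}(g(\bar y))$ and $B^T\lambda^k-\bar p=O(t_k)$. Hoffman's lemma gives $\lambda^k-\lambda=O(t_k)$, so $(\lambda^k-\lambda)/t_k\to\eta$ along a subsequence.

Passing to the limit in $p_k=\nabla g(y_k)^T\lambda^k$ and in the complementarity conditions shows that $\eta$ solves (3.10). By Taylor's formula,

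$$0<\langle p_k,z_k-y_k\rangle=\langle\lambda^k,g(z_k)\rangle-\tfrac12r_k^2\big(\langle He,e\rangle+o(1)\big).$$

Hence $\langle He,e\rangle\le0$ and $\lambda_i^k|g_i(z_k)|=O(r_k^2)$ for all $i$. For $i\in I_+(\eta)$, the ratio $\lambda_i^k/t_k$ is bounded away from zero. Therefore $g_i(y_k)=0$ and $g_i(z_k)=O(r_k^2/t_k)=o(r_k)$, so $B_ie=0$. This contradicts (a) and proves the claim.

Let $\mu=\lim\mu^k$. If $\mu=0$, then $(\chi_k,\zeta_k)\to0$. If $\mu>0$, Theorem 3.3(ii) and Carathéodory's theorem place the limit of $(\chi_k,\zeta_k)$ in $\{0\}\times\mu\operatorname{conv}Z_2$. In both cases (4.8) and (b) give $\mu=0$ and $v_k^*\to0$. Then $a_k\to0$, contradicting $\|a_k\|^2+(\mu^k)^2=1$. □

**Remark 4.5.** (i) For convex $\Omega$, (4.7) with $\chi=\zeta=0$ is the conclusion of [11, Theorem 4.4], here with normalized weights and for every $\eta$. The proof in [11] derives directional subregularity of $M$ from its two qualification conditions, and only this consequence is assumed here. For convex $\Omega$ and a smooth scalar objective, Theorem 4.2 is close to the linearized M-stationarity of [7]. Its main new content is the nonconvex case.

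(ii) Let $\Omega$ be bounded, and put $\operatorname{gap}(w):=\sup_{z\in\Omega}\langle F(w),y-z\rangle$. By (4.2),

$$\mathbf d(0,M(w))+\operatorname{gap}(w)\le(1+\operatorname{diam}\Omega)\operatorname{res}(w)$$

for $y\in\Omega$ near $\bar y$. So an error bound for the combined system, consisting of (1.1) and the gap constraint, implies (4.1). Example 4.6 shows that the converse fails.

(iii) The rule excludes every first-order descent direction. Let $\varphi$ be $C^1$, and suppose that (4.3) holds with $(\chi,\zeta)\in\operatorname{cone}\mathcal S_J(\hat\omega)$. The function $\Phi_J$ is invariant along $\omega(d_1)$. So $N_{G_J}(\hat\omega)$ is orthogonal to $\omega(d_1)$, and by (3.2) so is $\mathcal S_J(\hat\omega)$. Taking the inner product of (4.3) with $d_1$ gives $\langle z^*,\nabla\varphi(\bar w)d_1\rangle=0$. Thus, if the rule holds in all critical directions, no $d\in T_{\mathcal F}(\bar w)$ has $\nabla\varphi_i(\bar w)d<0$ for all $i$.

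The first example shows that the chord multiplier $\zeta$ is indispensable.

**Example 4.6.** Let $n=2$, $m=3$, $l=1$, and

$$\varphi=2y_1+2y_2-x_1-x_2,\qquad F=(-x_1,-x_2,1),$$

$$g=\big(-y_1,\ -y_2,\ \tfrac12(y_1+y_2)^2+y_1y_2-y_3\big).$$

Solving the lower-level problem shows that feasible points satisfy $y_1y_2=0$ and $y_1+y_2=\max\{x_1,x_2,0\}$, and that $y_1>0$ requires $x_1\ge x_2$. Hence $\varphi\ge0$ on $\mathcal F$, and $\bar w=0$ is a global solution. The lower-level solution at $\bar w$ is unique, and

$$B=-I,\qquad\lambda=(0,0,1),\qquad H=\begin{pmatrix}1&2&0\\2&1&0\\0&0&0\end{pmatrix},\qquad Z_1=\emptyset .$$

Take $u=(1,1)$ and $v=(1,0,0)$. Then $b=(1,1,0)$ and $\eta=(0,1,0)$. The minimizers of $\theta_1-\langle b,\cdot\rangle$ are $v$ and $(0,1,0)$. So $d_1=(u,v)$ is critical, and

$$I_-=\{1\},\qquad I_+(\eta)=\{2,3\},\qquad Z_2=\{(-1,1,0)/\sqrt2\}.$$

Condition (a) of Proposition 4.4 holds because $H_{11}=1$. Along $\omega(d_1)$, constraints 2 and 3 are active with positive multipliers, which can be varied in both directions within $G_0$. So $D^*N_\Omega(\omega_0;\omega(d_1))(v^*)$ is nonempty only if $v_2^*=v_3^*=0$. The $x$-components of the inclusion in (b) then force the chord coefficients and $v^*$ to vanish. Hence (4.1) holds in direction $d_1$.

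Indeed, (4.7) is satisfied by

$$z^*=1,\qquad v^*=(-2,0,0),\qquad\zeta=(-1,1,0),\qquad\chi=0,\qquad\xi=(0,-2,0).$$

With $\chi=\zeta=0$, however, (4.7) forces $v_1^*=v_2^*=-1$ and $\xi_1=\xi_2=-1$. Then $\xi_iB_iv^*<0$ for $i=1,2$. So M-stationarity fails in every direction, including the zero direction. All hypotheses of [11, Theorem 4.4] hold in direction $d_1$. That theorem, understood with $z^*\ne0$, is therefore not valid for (MP-PVI) over general nonconvex sets.

The value function constraint does not repair this. The value function $-\frac12\max\{x_1,x_2,0\}^2$ has subdifferential $\{0\}$ at the origin. So this constraint only alters $\xi_3$, and the M-stationarity system of the combined program [16] has no solution either.

Finally, fix a small $\beta>0$. The points $x=t(1,1+\beta)$, $y=(t,0,t^2/2)$ solve (1.1) and have gap $O(t^2)$, while their distance to $\mathcal F$ is of order $t$. So the error bound for the combined system fails in direction $d_1$. Adding the inactive constraint $y_3\le1$ makes $\Omega$ bounded and affects none of these conclusions.

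The second example shows that (4.1) cannot be weakened to the bound

$$\mathbf d(w,\mathcal F)\le\kappa\,\mathbf d\big(0,F(w)+N_{\operatorname{conv}\Omega}(y)\big),\qquad y\in\Omega.\tag{4.9}$$

**Example 4.7.** Let $n=m=3$, $l=q=1$, and

$$\varphi=y_2+6y_1^2,\qquad F=x+(0,0,1),\qquad g=\psi(y_1,y_2)-y_3,$$

where $\psi=y_2^2+y_1^2y_2+y_1^4\ge0$. The bound (4.9) holds with $\kappa=1$, since feasibility can be restored by shifting $x$.

At feasible points near the origin, $(y_1,y_2)$ minimizes $\psi$ plus a linear function. So $2\varphi=\partial^2\psi/\partial y_1^2\ge0$ there, and the origin is a local solution.

For $d_1=0$ we have $H=\operatorname{diag}(0,2,0)$ and $B=(0,0,-1)$. Every $\theta_j$ with $j\ge1$ is the same convex function, and $Z_j=\{\pm(1,0,0)\}$. So $\chi=0$ and $\zeta_2=0$. The $x$-components of (4.7) give $v^*=\zeta$, and its $y_2$-component then reads $1=0$. Hence the rule fails.

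## 5 Conclusions

Under MSCQ and a directional error bound for the global slope, we have obtained a directional multiplier rule for (MP-PVI) with Lipschitz objectives and nonconvex $\Omega$. The rule accounts for distant lower-level solutions and for those created by the splitting of the reference solution. It is componentwise when the lower-level multiplier is unique. Otherwise it is expressed through the coderivative of the subdifferential of an explicitly given max-quadratic function.

The theorem does not cover cases such as Example 4.7, where the slope error bound fails and third derivatives of $g$ shape the feasible set at first order.
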